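# Extensions of Tractable Temporal Reasoning Capture Unambiguous Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens when finitely many relations, definable by disjunctive linear relations (DLRs), are added to a fixed tractable temporal language. This base language contains the ORD-Horn algebra, all simple temporal constraints and all strict linear inequalities. We prove that every NP search problem with at most one witness per input is polynomial-time Turing equivalent to satisfiability in some such extension. In particular, one extension is equivalent to integer factoring. The added relations are *locally Horn*, meaning that near each of their points they are described by Horn DLRs. Conversely, every locally Horn extension is NP-complete or equivalent to a search problem of this kind. Hence locally Horn extensions obey a P versus NP-complete dichotomy if and only if P = UP. Without the local condition, we show that every extension is NP-complete or in the counting class SPP. Unless P = NP, the tractable extensions cannot be effectively enumerated.

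## Introduction

Much of the research on temporal constraints aims at locating the border between tractable and intractable reasoning. For qualitative information this has been very successful. The ORD-Horn algebra is the largest tractable subclass of Allen's algebra (Allen 1983) containing the basic relations (Nebel & Bürckert 1995), and every subclass is polynomial or NP-complete (Krokhin, Jeavons, & Jonsson 2003). For quantitative information, the central tractable class is that of simple temporal constraints (Dechter, Meiri, & Pearl 1991).

Jonsson and Bäckström (1996) united these classes in the Horn DLRs and observed that the qualitative part of their formalism inherits the maximality of ORD-Horn. This raises the corresponding quantitative question. *Which linear relations can be added to ORD-Horn and simple temporal constraints without losing tractability?* If the equation $x+y=z$ is also available, a relation is either definable by Horn DLRs or causes NP-completeness (Bodirsky, Jonsson, & von Oertzen 2012). None of the earlier formalisms that Horn DLRs were designed to unify can express this equation. We show that without it the answer is of an entirely different kind.

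To see the type of constraint involved, imagine a ferry company with the following rule:

- A pilot's two rest periods must together last at least as long as her two crossings.
- If the totals are exactly equal, the four periods must follow one of a few approved patterns.

The second item looks harmless, since any slack at all makes it irrelevant. However, a network of such rules may leave no slack anywhere, and then the patterns take over. We show that rules of this shape can force a network to carry out a computation, while offering no freely usable choice from which an NP-hardness proof could be built.

Our base language $\mathcal B$ consists of the Horn DLRs in which every non-strict convex relation is a bound on a time point or on the difference of two time points. Equivalences below are polynomial-time Turing equivalences, and $\Gamma$ is a finite set of relations definable by DLRs. We prove the following.

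1. For every NP search problem with at most one witness per input, there is a locally Horn $\Gamma$ whose satisfiability problem is equivalent to it. This remains true when any part of $\mathcal B$ is added (Theorem 15).
2. Satisfiability for $\mathcal B\cup\Gamma$ is always NP-complete or in SPP. For locally Horn $\Gamma$, it is NP-complete or equivalent to a search problem as in the first item (Theorem 19).
3. The locally Horn extensions of $\mathcal B$ are all polynomial or NP-complete iff P = UP (Theorem 20). Unless P = NP, the polynomial ones are not recursively enumerable (Theorem 22).

The next two sections fix terminology and recall the facts we need. We then encode a search problem by linear relations and give an algorithm for the resulting language. After that we treat arbitrary extensions and derive the consequences. We end with a comparison with earlier work and a discussion.

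## Disjunctive Linear Relations

Variables range over the reals. All coefficients are rational and written in binary.

**Definition 1** A *linear relation* is an expression $\alpha\,r\,\beta$, where $\alpha,\beta$ are polynomials of degree at most one and $r\in\{<,\le,=,\ne,\ge,>\}$. It is a *disequation* if $r$ is $\ne$, and *convex* otherwise. A *DLR* is a disjunction of linear relations. It is *Horn* if at most one of them is convex. A relation is *semilinear* if it is defined by a finite set of DLRs.

**Definition 2** A convex relation is *simple* if it has the form $x\,r\,c$ or $x-y\,r\,c$ with $r\in\{\le,=,\ge\}$. The language $\mathcal B$ consists of all Horn DLRs whose convex relation, if there is one, is simple or a strict inequality.

There is no restriction on the disequations or on the strict inequalities.

**Definition 3** Let $\mathcal A\subseteq\mathcal B$ and let $\Gamma$ be a finite set of semilinear relations. An instance of $\mathrm{Sat}(\mathcal A\cup\Gamma)$ is a finite set of constraints, each of which is a DLR from $\mathcal A$ or a relation from $\Gamma$ applied to a tuple of variables. The question is whether they have a common solution.

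This problem is in NP, since we can guess a true relation in each disjunction and solve the resulting linear system.

**Definition 4** For a semilinear relation $R$ and $s\in R$, let
$$K_s(R)=\{v \mid s+\varepsilon v\in R\text{ for all sufficiently small }\varepsilon>0\}.$$
We call $R$ *locally Horn* if $K_s(R)$ is defined by finitely many Horn DLRs for every $s\in R$.

In a neighbourhood of $s$, the relation $R$ coincides with $s+K_s(R)$.

**Example 5** Every Horn DLR is locally Horn. So is a finite union of closed intervals. Next, let $L$ be a linear form, and let $Q_1,\dots,Q_k$ be subsets of the hyperplane $L=0$, each defined by convex linear relations, with pairwise disjoint closures. Then
$$R=\{L>0\}\cup Q_1\cup\dots\cup Q_k$$
is locally Horn. Indeed, for $s\in Q_i$ the cone $K_s(R)$ is defined by $L\ge0$ and the DLRs $L\neq0\vee\gamma$, where $\gamma$ ranges over convex relations defining $K_s(Q_i)$. At all other points of $R$ the cone is the whole space.

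## Linear Programming and Unambiguous Computation

We use the following standard facts (Schrijver 1986).

**Fact 6** Let $A$ be a finite system of strict and non-strict linear inequalities, and let $E$ be an affine subspace. Solvability of $A$ in $E$ can be decided in polynomial time, and a solution of polynomial size can be found if one exists. Suppose that one does, and call an inequality $\alpha\ge0$ of $A$ *tight* if $\alpha=0$ at every solution in $E$. Then:

1. Some solution in $E$ satisfies all non-tight inequalities strictly.
2. If $\alpha_1\ge0,\dots,\alpha_k\ge0$ are the tight inequalities, there are $\lambda_1,\dots,\lambda_k>0$ such that $\sum_i\lambda_i\alpha_i$ vanishes on $E$.

The second item follows by applying linear-programming duality to each $\alpha_i$ and adding the resulting identities.

**Theorem 7** (Jonsson & Bäckström 1996) Satisfiability of sets of Horn DLRs is decidable in polynomial time.

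**Definition 8** A *verifier* is a polynomial-time predicate $V(x,w)$, where $w$ is a bit string of length $m(|x|)\ge1$ for a fixed polynomial $m$. If $V(x,w)$ holds, then $w$ is a *witness* for $x$. The verifier is *unambiguous* if no $x$ has two witnesses. The problem $\mathrm{Search}(V)$ is to find the witness for a given $x$, or to report that there is none.

The class UP consists of the languages having unambiguous verifiers (Valiant 1976). We have P ≠ UP iff injective worst-case one-way functions exist (Grollmann & Selman 1988). For unambiguous $V$, the problem $\mathrm{Search}(V)$ is equivalent to the UP language
$$\mathrm{Bit}(V)=\{(x,j,b)\mid x\text{ has a witness } w \text{ with } w_j=b\}.$$
Throughout, *equivalent* refers to polynomial-time Turing reductions.

A language is in SPP if its characteristic function belongs to GapP, the class of differences of #P functions. GapP is closed under subtraction and under uniform products with polynomially many factors, and UP ⊆ SPP (Fenner, Fortnow, & Kurtz 1994).

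## Encoding a Verifier

In this section $V$ is any verifier. We construct a finite language $\Gamma_V$ whose relations we call *gates*. One gate guesses a bit. The other gates are arranged so that, when no slack remains, the guess either can be read off the instance or must be justified by an accepting computation.

We first describe the computation. Consider nondeterministic Turing machines with tape alphabet $\{0,1,2\}$, where $0$ is the blank. The states are $0,\dots,K-1$, where $K\ge8$. A *configuration* is a triple $(q,u,v)$, where $u$ and $v$ are the two infinite halves of the tape, read outwards, and $v$ starts at the scanned cell. The program is a finite set of *rules*
$$(q,\alpha u,\beta v)\to(q',\alpha'u,\beta'v),$$
where $\alpha,\beta,\alpha',\beta'$ are finite words.

The machine $M$ has two start states, $0$ and $1$. Started in state $b$, it writes a blank to the left of the head and scans to the right for the first blank. Let $y\in\{1,2\}^*$ be the word it passes. If $y$ encodes a pair $(x,j)$ with $1\le j\le m(|x|)$, then $M$ guesses $w$ and accepts iff $V(x,w)$ holds and $w_j=b$. Otherwise it rejects.

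The machine marks the ends of its work space, so the remaining initial contents of the tape do not affect the outcome. Every branch accepts or rejects in time polynomial in $|y|$. The accepting state is $K-1$, and its only rule leaves the configuration unchanged.

We need the following property, which holds for every initial tape.

> (∗) A run from a start state does not repeat a configuration before it accepts.

If the scan finds a blank, a repetition would give an infinite non-accepting run, which is impossible. If the scan finds no blank, the distance to the nearest blank on the left grows forever.

As is usual in simulations by piecewise affine maps (Koiran, Cosnard, & Garzon 1994), we store tapes in the digits of numbers. Put $[u]=\sum_{i\ge1}u_i10^{-i}$. The *code* of $(q,u,v)$ is
$$(q+[u]+3[v])/K\in[0,1).$$
The digits $u_i+3v_i$ are at most $8$, so distinct configurations have distinct codes. For a finite word $\alpha$ and a real $t$, put $\alpha*t=[\alpha]+10^{-|\alpha|}t$. Thus $\alpha*[u]=[\alpha u]$.

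**Definition 9** A *port* is a pair of arguments $(p,\bar p)$ of a gate, and is referred to as $p$. It is either an *input* or an *output*. It has one of the *sorts* B, Q, W, C (for bit, question, word and configuration), whose *heights* are $20,24,28,32$, respectively.

An *admissible value* of a port of height $a$ is given by
$$p=a\varphi+\nu,\qquad \bar p=-p/2,$$
where $\varphi\in\{0,1\}$ is the *phase* and $\nu\in[0,1)$ is the *content*. We write it $\langle\varphi,\nu\rangle$. For all sorts except Q, phase $0$ requires content $0$. The value $\langle0,0\rangle$ is called *off*.

A *bit* consists of two ports of sort B, numbered $0$ and $1$. It has *value* $b$ and *strength* $\nu>0$ if port $b$ is $\langle1,\nu\rangle$ and the other port is off.

**Definition 10** Each gate has finitely many *modes*, which are sets of admissible values of its ports. The gates are as follows.

- **Guess** has no inputs. In mode $b\in\{0,1\}$ it outputs a bit of value $b$ and strength $1/2$, and the Q-value $\langle b,0\rangle$.
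- **Logic**$_g$ exists for each partial function $g:\{0,1\}^k\to\{0,1\}^l$ with $k\in\{1,2\}$ and $l\in\{0,1,2\}$. It has $k$ input bits, of a common strength $\nu$, whose values lie in the domain of $g$. Its $l$ output bits have the values given by $g$ and strength $\nu/2$.
- **Write**$_d$ exists for $d\in\{1,2\}$. It has an input bit $b$, the Q-input $\langle b,\nu\rangle$ and the Q-output $\langle b,(3d+\nu)/10\rangle$.
- **Fork** has an input bit $b$, the Q-input $\langle b,\nu\rangle$, and two C-outputs numbered $0$ and $1$. Output $b$ is $\langle1,(b+\nu)/K\rangle$ and the other is off.

Each of the remaining four gates has an input bit called its *switch*. If the switch is $0$, all its W- and C-ports are off. If the switch is $1$, they all have phase $1$ and the following contents.

- **Blank** has one W-output, with content $0$.
- **Push** has further input bits selecting a digit $d\in\{0,1,2\}$. Its W-input has content $\nu$ and its W-output has content $(d+\nu)/10$.
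- **Step** has further input bits selecting a rule of $M$. It has two W-inputs with contents $s$ and $t$. Its C-input and C-output have the contents
$$\frac{q+\alpha*s+3(\beta*t)}{K}\qquad\text{and}\qquad\frac{q'+\alpha'*s+3(\beta'*t)}{K}.$$
- **Stop** has one C-input, with content in $[(K-1)/K,\,1)$.

Every gate other than Guess has one mode for each legal combination of values of its input bits. The *slack* of a gate $G$ is
$$L_G=\sum_{p\text{ output}}(p+2\bar p)-\sum_{p\text{ input}}(p+2\bar p).$$
The relation of $G$ is the union of its modes and the entire open half-space $L_G>0$. The language $\Gamma_V$ consists of these relations.

All modes lie in the hyperplane $L_G=0$. Each is defined by convex linear relations, and different modes differ in the phase of some port. Hence $\Gamma_V$ is locally Horn by Example 5. Inspection of the list, using $K\ge8$, also gives the following.

**Fact 11** In each mode, every output $p$ is an affine function of the inputs whose coefficients have absolute values summing to at most $1/2$.

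**Lemma 12** From $x$ we can compute in polynomial time an instance of $\mathrm{Sat}(\Gamma_V)$ which is satisfiable iff $x$ has a witness. If $V$ is unambiguous, then $\mathrm{Search}(V)$ reduces to $\mathrm{Sat}(\Gamma_V)$.

**Proof:** We connect an output to an input by using the same two variables for both. For $1\le j\le m(|x|)$, let $y_j$ encode $(x,j)$. Let $T$ be a polynomial bound on the running time of $M$ on these words.

For each $j$, take a Guess gate. Lead its Q-output through Write gates spelling $y_j$, last letter first, into a Fork. For $b=0,1$, lead output $b$ of the Fork through $T$ Step gates into a Stop gate. Feed each W-input of a Step gate from its own Blank gate followed by $T+|y_j|$ Push gates. We call the gates attached to output $b$ the *track* $(j,b)$.

The guessed bits form a string $w$. They are the inputs of a circuit of Logic gates which supplies all the other input bits:

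- The Write gates and the Fork for $j$ receive $w_j$.
- The switches in track $(j,b)$ are $1$ iff $w_j=b$.
- If $w$ is a witness, the selecting bits in track $(j,w_j)$ describe the accepting run from state $w_j$ on $y_j$ in which $M$ guesses $w$. For every step they give the rule and the two untouched tails of the tape. In all other cases they have arbitrary legal values.

These bits are polynomial-time functions of $x$ and $w$, so the circuit can be constructed in polynomial time. We make it layered, so that the inputs of each Logic gate have equal strength. By copying and discarding bits with Logic gates, we arrange that every output is connected to exactly one input, and conversely.

The slacks now sum to zero identically, and each is non-negative in a solution. Thus every gate is in one of its modes in every solution.

If $w$ is a witness, guessing $w$ and evaluating the gates as described gives a solution. Conversely, let the $j$th guess in some solution be $b$. Output $b$ of its Fork has phase $1$, so all W- and C-ports in track $(j,b)$ have phase $1$. The W-inputs of its Step gates hold numbers $[u]$ for finite words $u$. The C-ports therefore hold the codes of a run from state $b$ on $y_j$, and the Stop gate forces this run to accept. So $x$ has a witness whose $j$th bit is $b$.

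If $V$ is unambiguous, the guessed string in any solution is consequently the witness. We find its $j$th bit by leading a copy of that guess into a Logic gate without outputs that is defined only on the value $1$. $\square$

## Satisfiability of the Extended Language

From now on $V$ is unambiguous. We show that $\mathrm{Sat}(\mathcal B\cup\Gamma_V)$ is no harder than $\mathrm{Search}(V)$. An instance may connect ports of different sorts, form cycles, assign constants to ports and shift them by arbitrary amounts. All of this must be handled.

**Definition 13** A *frame* is a non-empty affine subspace $E$ definable by equations $x=c$ and $x-y=c$. A variable is *fixed* if it is constant on $E$. The other variables fall into *classes*, with $x$ and $y$ in the same class iff $x-y$ is constant on $E$. A set $\mathcal T$ of gate constraints is *balanced* on $E$ if there are *weights* $\lambda_G>0$ such that $\sum_{G\in\mathcal T}\lambda_GL_G$ vanishes on $E$.

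The next lemma is the core of the argument.

**Lemma 14** Let $\mathcal T$ be balanced on a frame $E$. In polynomial time, with an oracle for $\mathrm{Search}(V)$, we can either establish that no point of $E$ satisfies $\mathcal T$, or find one mode for each gate of $\mathcal T$ such that:

1. Every point of $E$ satisfying $\mathcal T$ lies in these modes.
2. Any two points of $E$ satisfying the equations of these modes agree on all variables of $\mathcal T$.

**Proof:** Here a *solution* means a point of $E$ satisfying $\mathcal T$, and all ports belong to gates of $\mathcal T$. In a solution all slacks are zero, so every gate is in a mode.

*Links.* Let $p$ be a port whose variable $p$ is not fixed. If $r$ or $\bar r$ lies in the class of $p$ for a port $r$, then all solutions satisfy
$$p=r+c\qquad\text{or}\qquad p=-r/2+c,$$
respectively, for a known constant $c$. We call this equation a *link* of $p$.

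Shifting a whole class keeps us in $E$. Hence the coefficients of its variables in $\sum_G\lambda_GL_G$ sum to zero. Outputs contribute positively and inputs negatively. Thus every non-fixed input has a link to an output, and every non-fixed output has a link to an input.

Call a link *clean* if it has the form $p=r+c$, the two ports have the same sort, and either $c=0$, or the sort is Q and $|c|<1$. A clean link forces equal phases. For sorts other than Q it also forces equal contents.

A link that is not clean allows at most one phase for $p$. To see this, suppose that it is satisfied by admissible pairs $(p^0,r^0)$ and $(p^1,r^1)$, where $p^\varphi$ has phase $\varphi$. If $a$ is the height of $p$, then $p^1-p^0\in(a-1,a+1)$, so $p^1-p^0>19$. Admissible values lie in $[0,33)$, which rules out $p=-r/2+c$. Hence $r^1-r^0\in(a-1,a+1)$. The heights are $4$ apart, so $r$ has height $a$ and $r^\varphi$ has phase $\varphi$. Now $c=p^0-r^0$ shows that the link is clean.

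*Propagation.* We record phases that hold in all solutions, by applying the following rules exhaustively.

- If a port is fixed or has a link that is not clean, record its only possible phase.
- If one end of a clean link has a recorded phase, record it for the other end.
- If a port has the same phase in all modes of its gate that agree with the recorded phases, record that phase.

If a contradiction appears, there is no solution. Ports with no recorded phase are called *open*. An open port is not fixed, all its links are clean, and they all lead to open ports. In particular, no barred argument of a gate lies in its class.

*Step 1: the guesses.* Let $G$ be a Guess gate whose mode is not yet known. Its Q-output is then open.

Start from the class of this output. Whenever a Write gate has its Q-input in a class already reached, add the class of its Q-output. The Q-ports of a Write gate have equal phases, so every class reached consists of open Q-ports.

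We claim that some Fork has its Q-input in a class reached. Otherwise all inputs in these classes belong to the set $X$ of Write gates that were used. The inputs then have total weight $\sum_{H\in X}\lambda_H$, while the outputs have total weight at least $\lambda_G+\sum_{H\in X}\lambda_H$. This contradicts balance.

Choose a simple path from $G$ to such a Fork. Along it the phase is unchanged. The content starts at $0$ and is changed only by the constants of the links and by the Write gates. We can therefore compute a rational $\nu$ such that, in every solution, the Fork receives $\langle b,\nu\rangle$, where $b$ is the value guessed by $G$. Note that $\nu$ does not depend on $b$.

Fix a solution and let $N=|\mathcal T|$. We claim that $(b+\nu)/K$ is the code of a configuration from which $M$ accepts within $N$ steps.

First consider any open W-input that has phase $1$ in this solution. It has the same value as some open W-output. That output belongs to a Blank gate, or to a Push gate whose W-input is again open and of phase $1$. Following such links backwards, possibly forever, gives a decimal expansion of the content with digits in $\{0,1,2\}$. So the content is $[u]$ for some half-tape $u$.

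Output $b$ of the Fork is open, has phase $1$ and has content $(b+\nu)/K$. Any open C-output of phase $1$ has the same value as an open C-input of a Step or Stop gate. In a Step gate all W- and C-ports have the same phase, so they are all open and of phase $1$. By the previous paragraph, its C-input and C-output hold the codes of two consecutive configurations. We may then continue from its C-output.

The first gate met is a Step gate, because $b\ne K-1$. We thus trace a run of $M$ from state $b$. Within $N$ steps we either reach a Stop gate or return to a gate already visited. In the first case the run has accepted. In the second it has repeated a configuration, so it has accepted by (∗). This proves the claim.

An accepting run reads all of its input word. So if a solution exists, the first $N$ decimal digits of $\nu$ reveal a word encoding a pair $(x,j)$, and $x$ has a witness with $j$th bit $b$. We compute these digits and ask the oracle for the witness $w$ of $x$. If either operation fails, there is no solution. Otherwise $b=w_j$ in every solution, since $w$ is unique.

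We do this for each Guess gate of unknown mode. Then we record the results and propagate again.

*Step 2: the other bits.* We claim that if a solution exists, no B-port is now open. Suppose otherwise and fix a solution. The two ports of a bit are open together, so some open B-port has phase $1$. Choose one with the largest content $\mu>0$. By following a clean link if necessary, we may take it to be an output.

All Guess gates have known modes, so this output belongs to a Logic gate. Some input bit of that gate is open, since its outputs would otherwise have been recorded. This bit has strength $2\mu$, which contradicts the choice of $\mu$.

Thus we may report that there is no solution if a B-port is open. Otherwise all bits are known, and so are all modes. This gives item 1.

*Step 3: the values.* Take two points of $E$ satisfying the equations of these modes, including the equations $\bar p=-p/2$. Let $\delta$ be their largest difference at an output $p$, or $0$ if there are no outputs. Each input is fixed or linked to an output, so the points differ by at most $\delta$ at every input. Fact 11 gives $\delta\le\delta/2$. Hence $\delta=0$, and item 2 follows. $\square$

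The algorithm is given in Figure 1. A DLR is *active* on $E$ if all its disequations are false throughout $E$. A simple equality is treated as two inequalities.

```
1  E ← the whole space
2  if some active DLR has no convex relation then reject
3  A ← the convex relations of the active DLRs,
       together with L_G ≥ 0 for every gate constraint G
4  if A has no solution in E then reject
5  if a simple inequality of A is tight but is not an equality
       throughout E then add that equality to E; go to 2
6  𝒯 ← the gate constraints G for which L_G ≥ 0 is tight
7  if some variable of 𝒯 is not fixed then
       apply Lemma 14, and reject if it excludes a solution;
       add the equations of the modes to E;
       if E is empty then reject, else go to 2
8  if the fixed values satisfy 𝒯 then accept else reject
```

Figure 1: Algorithm for $\mathrm{Sat}(\mathcal B\cup\Gamma_V)$.

**Theorem 15** For every unambiguous verifier $V$ there is a finite set $\Gamma_V$ of locally Horn relations such that $\mathrm{Sat}(\mathcal A\cup\Gamma_V)$ is equivalent to $\mathrm{Search}(V)$ for every $\mathcal A\subseteq\mathcal B$. Each relation in $\Gamma_V$ lies between an open half-space and its closure.

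**Proof:** By Lemma 12, it suffices to show that the algorithm is correct and runs in polynomial time with an oracle for $\mathrm{Search}(V)$.

We show that at line 2 the space $E$ is always a frame containing all solutions. This holds initially. While it holds, all solutions satisfy $A$, so line 5 preserves it. When line 6 is reached, every tight simple inequality is an equality throughout $E$. By the definition of $\mathcal B$, the only other non-strict inequalities in $A$ come from gates. Hence $\mathcal T$ is balanced by Fact 6, and Lemma 14 applies. The equations added in line 7 hold in all solutions and mention only variables of $\mathcal T$. If they are consistent with $E$, their effect is exactly to fix these variables. So $E$ remains a frame.

It follows that every rejection is correct.

Suppose that the algorithm accepts. Then all tight inequalities are equalities throughout $E$. By Fact 6, there is a non-empty relatively open set $U\subseteq E$ on which all other inequalities of $A$ hold strictly. Every point of $U$ satisfies the active DLRs and the gates in $\mathcal T$. It satisfies the remaining gates because their slacks are positive. Each inactive DLR has a disequation that fails only on a proper, possibly empty, affine subspace of $E$. Finitely many such subspaces cannot cover $U$, so there is a solution.

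Each return to line 2 lowers the dimension of $E$. Moreover, $E$ is always defined by equations taken from the input or from the modes of its gates. All numbers therefore have polynomial size. Tightness is tested by linear programming, so the running time is polynomial. $\square$

## Arbitrary Extensions

We now prove a converse. Let $\Gamma$ be any finite set of semilinear relations. Call $\Gamma$ *nearly convex* if the solution set of every instance of $\mathrm{Sat}(\mathcal B\cup\Gamma)$ has a convex closure. The next lemma adapts the excluded-interval argument of Bodirsky, Jonsson, and von Oertzen (2012) so that it uses only strict inequalities.

**Lemma 16** If $\Gamma$ is not nearly convex, then $\mathrm{Sat}(\mathcal B\cup\Gamma)$ is NP-complete.

**Proof:** Let $S$ be a solution set whose closure is not convex. Rational points are dense in $S$, so there are rational $p,q\in S$ whose midpoint has a neighbourhood disjoint from $S$. Choose an affine function $\ell$ with $\ell(p)=0$ and $\ell(q)=1$.

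Add strict inequalities confining the variables to a sufficiently thin neighbourhood of the segment from $p$ to $q$. The values of $\ell$ on the remaining solutions include $0$ and $1$, but omit an interval around $1/2$. Let $c$ be the supremum of the values below $1/2$, and $d$ the infimum of those above. These are rationals with $c<d$.

Put $t=(\ell-c)/(d-c)$ and add $-1/10<t<11/10$. Now $t$ takes values only in $(-1/10,0]$ and $[1,11/10)$, and it takes values in both.

To reduce 3-SAT, use a separate copy of this fixed instance for each propositional variable. Represent its two literals by $t$ and $1-t$. For each clause, require that the sum of its three literals exceeds $1/2$. This strict inequality holds iff one of the three is at least $1$. $\square$

Now suppose that $\Gamma$ is nearly convex, and consider an instance with $n$ variables. By Fact 6, we can add upper and lower bounds of polynomial size on all variables without changing satisfiability. Let $S$ be the resulting solution set, and let $\mathcal H$ be the set of hyperplanes occurring in the definitions of the constraints.

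A *flat* is a non-empty intersection of members of $\mathcal H$, the whole space included. It has a unique name, namely the set of all members of $\mathcal H$ containing it. A *vertex* is a flat of dimension zero.

Let $v$ be a vertex in a flat $F$, and let $C$ be a constraint. The hyperplanes of $C$ that pass through $v$ but do not contain $F$ divide $F$ into relatively open cones with apex $v$. We call them *chambers*. Near $v$, each chamber is either inside $C$ or disjoint from it. Let $T_C$ be the union of the closures of the chambers of the first kind.

**Definition 17** The pair $(F,v)$ is a *certificate* if every $T_C$ is convex, the cone $T=\bigcap_CT_C$ has the same dimension as $F$, and $v$ is the lexicographically least point of $T$. Its *rank* is $\dim F$.

**Lemma 18** Certificates can be recognized in polynomial time, and from a certificate we can compute a point of $S$ in polynomial time. If $S\neq\emptyset$, there is exactly one certificate of maximum rank, and its flat is the affine hull of $S$.

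**Proof:** If $C$ is a Horn DLR, then $T_C$ is empty, a half-space of $F$ or all of $F$, and it is easily found. If $C$ comes from $\Gamma$, it has a bounded number of chambers, which can be listed by linear programming. A non-empty $T_C$ is then convex iff it contains every chamber satisfying all the sign conditions shared by its own chambers. In that case these conditions describe $T_C$. The remaining tests are linear programs.

Let $(F,v)$ be a certificate. Near $v$, a point of $F$ lying on no further hyperplane of $\mathcal H$ belongs to $S$ iff it belongs to $T$. Thus $S$ contains a non-empty relatively open subset of $F$. To find a point of it, start with the relative interior of $T$ and impose the strict sign conditions satisfied by $v$. Then choose a feasible side of each remaining hyperplane that does not contain $F$, one at a time.

Suppose that $S\ne\emptyset$. Its closure $\overline S$ is bounded, convex and a union of faces of the arrangement $\mathcal H$. So it is a polytope, its affine hull $F^*$ is a flat, and its lexicographically least point $v^*$ is a vertex.

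By the preceding observation, every certificate $(F,v)$ has $F\subseteq F^*$. If $F=F^*$, then $T$ coincides with $\overline S$ near $v$, and convexity gives $v=v^*$.

It remains to show that $(F^*,v^*)$ is a certificate. For this it suffices to show that each $T_C$ is convex. The cone $T$ then contains $\overline S$, has full dimension in $F^*$, and coincides with $\overline S$ near $v^*$.

Choose a rational point $u$ and a small open box $U$ around the origin such that
$$S\cap(u+U)=F^*\cap(u+U)\neq\emptyset,\qquad u\in S.$$
Form a new instance from a copy of the old one on fresh variables $y$, the bounds $y\in u+U$, the simple equalities $x_i-y_i=v^*_i-u_i$, and the single constraint $C$ on the variables $x$. Its solution set is affinely isomorphic to
$$C\cap F^*\cap(v^*+U).$$
This set therefore has a convex closure. It has full dimension in $F^*$, since it contains the part of $S$ near $v^*$. Its closure thus coincides with $T_C$ near $v^*$, so the cone $T_C$ is convex. $\square$

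**Theorem 19** Let $\Gamma$ be a finite set of semilinear relations.

1. $\mathrm{Sat}(\mathcal B\cup\Gamma)$ is NP-complete or in SPP.
2. If the relations of $\Gamma$ are locally Horn, then $\mathrm{Sat}(\mathcal B\cup\Gamma)$ is NP-complete, or it is in UP and equivalent to $\mathrm{Search}(V)$ for an unambiguous verifier $V$.

**Proof:** By Lemma 16 we may assume that $\Gamma$ is nearly convex.

For the first item, let $N_d$ be the number of certificates of rank $d$. This is a #P function of the instance and $d$. By Lemma 18, all $N_d$ are $0$ if the instance is unsatisfiable, and some $N_d$ equals $1$ otherwise. The characteristic function of the problem is therefore
$$1-\prod_{d=0}^{n}(1-N_d),$$
which belongs to GapP.

For the second item, we show how to test whether a given certificate $(F,v)$ has maximum rank. Compute a point $s\in S\cap F$ as in Lemma 18. Since $\overline S$ is convex, every neighbourhood of $s$ meets $S$ in a set with affine hull $F^*$. Hence
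$$F=F^*\quad\text{iff}\quad s+K_s(S)\subseteq F.$$

The cone $K_s(S)$ is the intersection of the cones $K_s(C)$, and we can write down Horn DLRs for each of them. If $C\in\mathcal B$, the cone is the whole space or is obtained by deleting the constant terms of $C$. If $C$ comes from $\Gamma$, the cone depends only on the signs at $s$ of its finitely many defining polynomials, so a fixed table suffices. For each equation of $F$, we add the corresponding homogeneous disequation and apply Theorem 7. This decides the inclusion in polynomial time.

Let $V$ accept the name of the certificate of maximum rank, padded with zeros. Then $V$ is an unambiguous verifier for $\mathrm{Sat}(\mathcal B\cup\Gamma)$.

Finally, we reduce $\mathrm{Search}(V)$ to satisfiability. After testing that $S\neq\emptyset$, we ask for each hyperplane in $\mathcal H$ whether $S$ meets each of its two open sides. This determines which closed half-spaces bounded by members of $\mathcal H$ contain $S$. Their intersection is $\overline S$, from which $F^*$ and $v^*$ are found by linear programming. $\square$

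## Dichotomy and Maximality

Theorems 15 and 19 determine which complexities occur among the locally Horn extensions of $\mathcal B$. Up to equivalence, they are exactly NP-completeness and the complexities of the unambiguous search problems. We draw three conclusions.

**Theorem 20** The following statements are equivalent.

1. For every finite set $\Gamma$ of locally Horn relations, $\mathrm{Sat}(\mathcal B\cup\Gamma)$ is in P or NP-complete.
2. P = UP.

Moreover, if P ≠ UP, there is a finite locally Horn $\Gamma$ such that $\mathrm{Sat}(\mathcal A\cup\Gamma)$ is neither in P nor NP-hard for every $\mathcal A\subseteq\mathcal B$.

**Proof:** The second statement implies the first by Theorem 19.

Suppose that P ≠ UP. Choose an unambiguous $V$ such that $Y=\mathrm{Bit}(V)$ is not in P. Encode the triples $(x,j,b)$ so that their length depends only on $|x|$.

We use delayed diagonalization (Ladner 1975; Schöning 1982). For any decidable $Y\notin\mathrm P$, it gives a set $D$ of lengths, decidable in polynomial time in unary, with the following property. The restriction $Y_D$ of $Y$ to strings with length in $D$ is not in P, and $Y$ is not polynomial-time Turing reducible to $Y_D$.

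Let $V'$ agree with $V$ on those $x$ whose triples have length in $D$, and let it reject otherwise. Then $V'$ is unambiguous and $\mathrm{Bit}(V')=Y_D$. Since $Y\in\mathrm{NP}$, the language $Y_D$ is not NP-hard. Now apply Theorem 15 to $V'$. $\square$

**Corollary 21** There is a finite locally Horn $\Gamma$ such that $\mathrm{Sat}(\mathcal A\cup\Gamma)$ is equivalent to integer factoring for every $\mathcal A\subseteq\mathcal B$.

**Proof:** The sorted list of prime factors is a unique witness. It can be checked in polynomial time (Agrawal, Kayal, & Saxena 2004). $\square$

**Theorem 22** Assume P ≠ NP and fix $\mathcal A\subseteq\mathcal B$. The set of finite semilinear languages $\Gamma$, given by DLRs, for which $\mathrm{Sat}(\mathcal A\cup\Gamma)$ is in P is not recursively enumerable. The same holds for the locally Horn languages among them.

**Proof:** Given a Turing machine $Z$, define a verifier $V_Z$ as follows. Its input is a propositional formula together with a number $t$ in unary. It accepts $w$ iff $Z$ halts on the empty tape within $t$ steps and $w$ encodes a satisfying assignment. The locally Horn language $\Gamma_{V_Z}$ can be computed from $Z$.

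If $Z$ halts, then $\mathrm{Sat}(\mathcal A\cup\Gamma_{V_Z})$ is NP-complete by the first part of Lemma 12, which does not require unambiguity. If $Z$ does not halt, then $V_Z$ has no witnesses at all, and the problem is in P by Theorem 15. An enumeration of the tractable languages would therefore enumerate the non-halting machines. $\square$

In particular, unless P = NP, no finite list of tractable classes with decidable membership covers all tractable extensions of ORD-Horn and simple temporal constraints. The theorem of Nebel and Bürckert has no effective counterpart for semilinear relations.

## Comparison

The language $\mathcal B$ contains all five formalisms that Jonsson and Bäckström (1996) embed in Horn DLRs. These are the ORD-Horn algebra, the formulae of Koubarakis (1992), simple temporal constraints, the CPA/single interval formulae of Meiri (1991), and the formulae of TimeGraph II (Gerevini, Schubert, & Schaeffer 1993). In each of them, every non-strict convex relation is simple. Theorems 15 and 22, Corollary 21 and the last part of Theorem 20 therefore apply to each of these formalisms and to their union. The language $\mathcal B$ can also say that one interval lasts strictly longer than another.

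Dichotomies are known on both sides of our setting. On the less expressive side, there is one for languages definable from a dense order (Bodirsky & Kára 2010). There is also one for languages definable from the order of the integers (Bodirsky, Martin, & Mottet 2018; see Pieper 2026 for a corrected proof).

On the more expressive side, Bodirsky, Jonsson, and von Oertzen (2012) classify the finite semilinear languages containing $x+y=z$, $\le$ and the constant $1$. Jonsson and Thapper (2016) extend the dichotomy to all those containing $x+y=z$. If P ≠ UP, Theorem 20 shows that this equation cannot be replaced by the whole of $\mathcal B$. Adding it to $\mathcal B\cup\Gamma_V$ gives NP-completeness, since one can then force the slack of a single Guess gate to be zero and apply Lemma 16.

Bodirsky and Mamino (2018a; 2018b) identify further well-behaved semilinear classes containing the difference constraints, as steps towards classifying all semilinear languages. Our results show that such a classification must account for every unambiguous search problem, even among languages that contain all difference constraints and all constants.

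That infinite-domain constraint problems in general have no dichotomy is due to Bodirsky and Grohe (2008). The main point of Theorem 15 is that the complexity survives the addition of $\mathcal B$. With constants and offsets available, an instance can start a simulated computation anywhere and can connect unrelated computations. By Lemma 16, a single exposed choice would then give NP-hardness. The slack of the gates and Lemma 14 are what prevent this.

## Discussion

The uniqueness of witnesses plays two roles. In Lemma 14 it lets an oracle predict every guess that the instance does not already settle. In Theorem 19 it arises from the geometry: unless the problem is NP-complete, each non-empty solution set is dense in a polyhedron, and that polyhedron supplies a canonical witness. This explains why the answer depends on P versus UP.

Some limits of the results should be stated. The exact description of the possible complexities is proved for locally Horn relations. For arbitrary semilinear relations we obtain only the bound SPP, because we do not know how to recognize a certificate of maximum rank in polynomial time. Theorem 19 also uses the strict linear inequalities in $\mathcal B$, whereas Theorem 15 holds with or without them. Finally, the gates are neither topologically closed nor invariant under translations of time, so our negative results say nothing about languages restricted in either of these ways.

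## Conclusion

We have shown that finite extensions of the standard tractable temporal formalisms realize every unambiguous search problem, including factoring. For locally Horn extensions of $\mathcal B$, these problems and the NP-complete ones are the only possibilities up to equivalence. Such extensions therefore have a P versus NP-complete dichotomy exactly when injective worst-case one-way functions do not exist.
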